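# The Speed Limit of Lipschitz Safety Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible-set reshaping makes a safety controller Lipschitz by discarding some safe inputs. We ask how much has to be discarded. For a velocity-controlled plant without uncertainty, and finitely many barrier functions with normalized Lipschitz gradients, one explicit speed limit suffices. The reshaped set is Lipschitz in the state with a constant that depends only on the barrier gain, and no constraint qualification is needed. Up to a constant factor, it contains every reshaped set that is computed from the barrier values and gradients and is uniformly Lipschitz over obstacle configurations. A Lipschitz controller based on quadratic programming retains the whole set. Between two discs, it reaches a gap of half-width $\epsilon$ in time of order $\ln(1/\epsilon)$. This order is optimal among safe feedbacks with a fixed Lipschitz constant, whereas positive-basis reshaping needs order $\epsilon^{-1/2}$ or more. For integrator chains starting at rest, a recursive extension is exactly safe with gains independent of the obstacles.

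## I. Introduction

Vehicles in cluttered environments must often pass between obstacles that nearly touch. Control barrier functions turn each obstacle into a linear constraint on the input, and a quadratic program (QP) then corrects the nominal command [2]. In a narrow passage these constraints become almost linearly dependent. The classical regularity estimates [3], [4] then deteriorate, which is a serious problem when an inner loop has to track the output of the QP.

Several remedies are available. A soft minimum merges the constraints into one [8], but its sharpness must be adapted to the gap. Feasible-set reshaping replaces the feasible set by a smaller polytope whose normals form a fixed positive basis [5], [6]. Wu, Liu and Jiang [1] use it to build a recursive safety controller for cascade systems, which they test on a vehicle taking off in a narrow space. Agrawal, Lee and Panagou [7] use an inscribed ball instead. They also propose an intersection of balls that allows speeds of the order of the square root of the constraint slack, and they leave its Lipschitz continuity as a conjecture.

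These works do not determine which of the discarded inputs had to be discarded, or what their loss costs in travel time. This paper answers both questions for the plant $\dot x=u$. The main observation is that the rows of a barrier QP are the gradients of its right-hand sides. A controller can exploit this relation to be Lipschitz in the state without being Lipschitz in the data of the QP. The results are arranged as follows.

- Section III shows that a scalar speed limit makes the feasible set uniformly Lipschitz, even for touching or overlapping obstacles. No uniformly Lipschitz rule that uses only barrier values and gradients retains more, up to a constant factor.
- Section IV constructs a Lipschitz controller that leaves every input of the reshaped set unchanged. Under a pairwise separation condition, it is enough to saturate the nominal input and solve the original QP.
- Section V proves exact safety of the recursive structure of [1] for integrator chains starting at rest. The guarantee in [1] is practical safety, for a larger class of uncertain plants.
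- Section VI determines passage times in the two-disc example of [1]. The new controller attains the optimal order $\ln(1/\epsilon)$. The reshapings of [1], [6] and the inscribed ball of [7], all built around the zero input, need order $\epsilon^{-1/2}$ or more.

Several tools are borrowed. The squared speed limit is a version of the optimality function of Pironneau and Polak [9]. Restoring feasibility by mixing with a strictly feasible point is Robinson's argument [10]. Slack variables are common in barrier QPs [2], [5], and comparing projections through their variational inequalities is standard [11]. We also use Glaeser's inequality [12] and a chain of barrier inequalities in the spirit of [13]. Reference governors [14] are an earlier way to lift first-order safe controllers to higher order, using additional controller states.

## Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $d_H$ for the Hausdorff distance, and $[s]_+=\max\{s,0\}$.

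The projection onto a closed convex set $K$ is $P_K$. Both $P_K$ and $I-P_K$ are nonexpansive, and $(v-P_Kv)^T(u-P_Kv)\le0$ for all $u\in K$. The projection onto the ball of radius $r$ about the origin is $\operatorname{sat}_r$. It satisfies
$$|\operatorname{sat}_r(u)-\operatorname{sat}_{r'}(u')|\le|u-u'|+|r-r'|.$$

By Kirszbraun's theorem, a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. We use such extensions to define closed-loop trajectories for all time.

## II. Problem Formulation

Consider the plant $\dot x=u$ with $x,u\in\mathbb R^n$, and barrier functions $h_1,\dots,h_{n_c}:\mathbb R^n\to\mathbb R$. Define
$$\mathcal S=\{x:h_j(x)\ge0\ \forall j\},\qquad \mathcal S^+=\{x:h_j(x)>0\ \forall j\}.$$

**Assumption 1.** Each $h_j$ is differentiable, and $g_j=\nabla h_j$ is $1$-Lipschitz on $\mathbb R^n$.

**Assumption 2.** The nominal controller $\rho_0:\mathcal S\to\mathbb R^n$ is $L_0$-Lipschitz.

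Given a gain $k>0$, the original feasible set at $x\in\mathcal S$ is
$$\mathcal F(x)=\{u:\ g_j(x)^Tu+kh_j(x)\ge0,\ j=1,\dots,n_c\}.\tag{1}$$
It is closed and convex, and it contains $0$.

**Remark 1.** The constant $1$ is a normalization, because multiplying $h_j$ by a positive number changes neither $\mathcal S$ nor $\mathcal F$. A nonempty closed convex set $C_j$ inflated by a radius $r_j>0$ is described by
$$h_j(x)=\tfrac12\big(\operatorname{dist}(x,C_j)^2-r_j^2\big).\tag{2}$$
Here $g_j=I-P_{C_j}$, so Assumption 1 holds. This covers the discs and the inflated segments in [1].

A *local reshaping rule* assigns to every list $J=(h_j,g_j)_{j=1}^{n_c}$ of numbers $h_j\ge0$ and vectors $g_j$ a nonempty subset $\mathcal V[J]$ of the corresponding set (1). Given barrier functions, we write $\mathcal V(x)$ for the set assigned to their values and gradients at $x$. A safety filter that uses only $J$ and a constant nominal input is a rule with singleton values.

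We call the rule *$L$-regular* if
$$d_H(\mathcal V(x),\mathcal V(x'))\le L|x-x'|,\qquad x,x'\in\mathcal S,$$
for every family of affine barrier functions and for every family of spherical ones, $\frac12|x-o_j|^2-c_j$ with $c_j\in\mathbb R$. Obstacles are allowed to overlap. This is weaker than requiring the same bound for all families satisfying Assumption 1.

The problem is to find the largest regular rule up to a constant factor, together with a Lipschitz controller that uses all of it.

## III. Design Ingredient: Reshaping by a Speed Limit

### A. The Reshaped Feasible Set

For a probability vector $\lambda\in\mathbb R^{n_c}$, put $h_\lambda=\sum_j\lambda_jh_j$ and $g_\lambda=\sum_j\lambda_jg_j$. For $x\in\mathcal S$, define
$$\sigma(x)=\min_\lambda\sqrt{2h_\lambda(x)+|g_\lambda(x)|^2},\qquad
\mathcal U(x)=\Big\{u\in\mathcal F(x):|u|\le\tfrac k3\sigma(x)\Big\}.\tag{3}$$
The number $\sigma(x)^2$ is the value of a convex QP. It is small only when some combination of nearly active constraints has nearly cancelling gradients.

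**Lemma 1.** Under Assumption 1, let $x\in\mathcal S$, let $\lambda$ attain the minimum in (3), and put $d(x)=g_\lambda(x)$. Then:

1. $|d(x)|\le\sigma(x)$, and $h_j(x)+g_j(x)^Td(x)\ge\sigma(x)^2/2$ for all $j$;
2. $\sigma$ is $2$-Lipschitz on $\mathcal S$;
3. if $\sigma(x)>0$, then $x$ belongs to the closure of $\mathcal S^+$.

The proof is in Appendix A. The next theorem shows that the speed limit is both sufficient and necessary.

**Theorem 1.** Under Assumption 1, the following hold.

1. For all $x,x'\in\mathcal S$,
$$d_H(\mathcal U(x),\mathcal U(x'))\le6k|x-x'|.$$
In particular, (3) is a $6k$-regular rule.
2. If $\mathcal V$ is an $L$-regular local reshaping rule and $x\in\mathcal S$, then
$$|u|\le2\sqrt{L(L+k)}\,\sigma(x)\quad\text{for all }u\in\mathcal V(x).\tag{4}$$
Consequently, $\mathcal V(x)\subseteq C\,\mathcal U(x)$ with $C=\max\{1,\,6\sqrt{L(L+k)}/k\}$.

Neither constant depends on the dimension, the number of constraints or the positions of the obstacles.

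### B. Proof of Theorem 1

*1) Property 1).* Dividing all inputs by $k$ reduces the claim to $k=1$. Let $\ell=|x-x'|>0$. We compare the input $u$ at $x$ with the input $u+x-x'$ at $x'$, since both aim at the point $x+u$. The $j$-th constraint changes by
$$\Delta_j(u)=h_j(x')+g_j(x')^T(u+x-x')-h_j(x)-g_j(x)^Tu.\tag{5}$$
Assumption 1 gives the Taylor bound
$$|h_j(x)-h_j(x')-g_j(x')^T(x-x')|\le\tfrac12|x-x'|^2,\tag{6}$$
and therefore
$$|\Delta_j(u)|\le\ell|u|+\ell^2/2.\tag{7}$$

Take $u\in\mathcal U(x)$ and put $\sigma'=\sigma(x')$. Lemma 1 gives $|u|\le(\sigma'+2\ell)/3$. If $\sigma'\le7\ell$, then $u$ is within $3\ell$ of $0\in\mathcal U(x')$.

Suppose that $\sigma'>7\ell$. Then $|u|+\ell/2\le\sigma'/2$. By (7), the vector $u'=u+x-x'$ satisfies
$$h_j(x')+g_j(x')^Tu'\ge-\ell\sigma'/2,\qquad |u'|\le(\sigma'+5\ell)/3\le\sigma'.$$
Set $u''=(1-\ell/\sigma')u'+(\ell/\sigma')d(x')$. Lemma 1 yields
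$$u''\in\mathcal F(x'),\qquad|u''-u|\le3\ell,\qquad|u''|\le(\sigma'+8\ell)/3.$$
Thus $\operatorname{sat}_{\sigma'/3}(u'')$ lies in $\mathcal U(x')$, within $3\ell+8\ell/3<6\ell$ of $u$. Exchanging $x$ and $x'$ proves the property.

*2) Property 2).* We move the state around small loops that translate all gradients while hardly changing the barrier values.

Let $J=(h_j,g_j)_j$ be the data at $x$, and assume first that every $h_j>0$. Fix a small vector $\delta$. The spherical functions
$$y\mapsto h_j+g_j^Ty+\tfrac12|y|^2\tag{8}$$
have data $J$ at $y=0$. At $y=\delta$ they have data
$$\big(h_j+g_j^T\delta+\tfrac12|\delta|^2,\ g_j+\delta\big)_j.$$
The affine functions with these same data at $\delta$ have data $(h_j-\frac12|\delta|^2,\ g_j+\delta)_j$ at $0$. By regularity, the assigned set moves by at most $2L|\delta|$ over the two steps, provided that all the values involved are nonnegative.

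Given $w\in\mathbb R^n$, repeat this loop $M$ times with $\delta=w/M$. All values differ from the initial ones by $O(1/M)$, so they remain positive for large $M$. We obtain
$$d_H(\mathcal V[J],\mathcal V[J'])\le2L|w|,\qquad J'=\Big(h_j-\frac{|w|^2}{2M},\ g_j+w\Big)_j.\tag{9}$$

Let $u\in\mathcal V[J]$ be nonzero and put $e=u/|u|$. Take $\lambda$ and $d$ from Lemma 1, and choose $w=-d-\beta e$ with $\beta>0$. Averaging the constraints of $J'$ with weights $\lambda$ shows that $\beta e^Tu'\le kh_\lambda$ for every $u'\in\mathcal V[J']$. Hence (9) gives
$$|u|\le kh_\lambda/\beta+2L(|d|+\beta).$$
Taking the infimum over $\beta$ and applying the Cauchy–Schwarz inequality,
$$|u|\le2L|d|+2\sqrt{Lk}\sqrt{2h_\lambda}\le2\sqrt{L^2+Lk}\,\sqrt{|d|^2+2h_\lambda}.$$
This is (4).

If some $h_j$ vanish, take again a nonzero $u\in\mathcal V[J]$. At $y=\tau u$ with $0<\tau<1/k$, the $j$-th function (8) is at least $(1-k\tau)h_j+\tau^2|u|^2/2>0$. So (4) holds for the data at that point. Letting $\tau\to0$ and using regularity and the continuity of $\sigma$ proves (4) for $J$.

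Finally, $u/C\in\mathcal F(x)$ because $C\ge1$, and $|u/C|\le k\sigma(x)/3$ by (4). ∎

## IV. Design Ingredient: A Lipschitz Controller on the Reshaped Set

The projection onto a Lipschitz set-valued map need not be Lipschitz; see the discussion in [7]. We therefore add slack variables, chosen so that the feasible sets at nearby states are exact affine images of one another.

### A. Controller Design

Partition the indices into classes $I_1,\dots,I_N$, placing $j$ and $l$ in the same class when $h_j-h_l$ is affine. Always $N\le n_c$. For balls described by (2), $N=1$ whatever their number, radii and overlaps. This includes a round vehicle avoiding an arbitrary finite point cloud.

For $x\in\mathcal S$, $v\in\mathbb R^n$ and $R\ge0$, let $\Pi(x,v,R)$ be the $u$-component of the unique solution of the QP
$$\begin{aligned}&\min_{u\in\mathbb R^n,\ \zeta\in\mathbb R^N}\ |u-v|^2+\sum_{i=1}^N(\zeta_i+4R)^2\\
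&\text{s.t. }\ g_j(x)^Tu+kh_j(x)+\tfrac14\sigma(x)\zeta_i\ge0,\qquad j\in I_i,\ i=1,\dots,N.\end{aligned}\tag{10}$$
The controller is
$$v=\operatorname{sat}_{k\sigma(x)/3}(\rho_0(x)),\quad R=\operatorname{dist}(v,\mathcal F(x)),\quad \rho(x)=\operatorname{sat}_{k\sigma(x)/3}\big(\Pi(x,v,R)\big).\tag{11}$$
Evaluating it takes three convex QPs, one each for $\sigma$, $R$ and $\Pi$.

Call $(x,v,R)$ *admissible* if $x\in\mathcal S$, $|v|\le k\sigma(x)/3$ and $\operatorname{dist}(v,\mathcal F(x))\le R\le k\sigma(x)/3$.

**Lemma 2.** Under Assumption 1, every admissible triple satisfies
$$|\Pi-v|\le4R,\qquad g_j(x)^T\Pi+kh_j(x)\ge\sigma(x)R/12\quad\text{for all }j.\tag{12}$$
For any two admissible triples,
$$|\Pi-\Pi'|\le|v-v'|+4\sqrt N|R-R'|+31\sqrt N\,k|x-x'|.\tag{13}$$

The proof is in Appendix B.

**Theorem 2.** Under Assumptions 1 and 2, the controller (11) has the following properties.

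1. For every $x\in\mathcal S$, $\rho(x)\in\mathcal U(x)$ and $|\rho(x)-\rho_0(x)|\le5\operatorname{dist}(\rho_0(x),\mathcal U(x))$.
2. $\rho$ is Lipschitz on $\mathcal S$ with constant $\sqrt N(5L_0+60k)$.
3. $\mathcal S$ is forward invariant under $\dot x=\rho(x)$.

For separated obstacles, the slack variables and the factor $\sqrt N$ can be removed.

**Proposition 1.** Under Assumptions 1 and 2, suppose that for each pair $j\ne l$ there is a $\tau\in(0,1)$ with
$$\tau h_j+(1-\tau)h_l\ge0\quad\text{on }\mathbb R^n.\tag{14}$$
Then the saturated input $v$ in (11) violates at most one constraint, and
$$\tilde\rho(x):=P_{\mathcal F(x)}v=v+\sum_{j:\,g_j(x)\ne0}\frac{[-g_j(x)^Tv-kh_j(x)]_+}{|g_j(x)|^2}\,g_j(x).\tag{15}$$
This controller takes values in $\mathcal U(x)$, keeps $\mathcal S$ forward invariant, and is $(3L_0+12k)$-Lipschitz on $\mathcal S$.

The proof is in Appendix C.

**Remark 2.** The functions (2) satisfy (14) whenever $\operatorname{dist}(C_j,C_l)\ge r_j+r_l$, so touching is allowed. Indeed, $h_j/r_j\ge\operatorname{dist}(x,C_j)-r_j$, and hence $h_j/r_j+h_l/r_l\ge0$.

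### B. Proof of Theorem 2

*1) Property 1).* Since $0\in\mathcal F(x)$, we have $R\le|v|$ and $|P_{\mathcal F(x)}v|\le|v|$. The triple in (11) is therefore admissible, and $R=\operatorname{dist}(v,\mathcal U(x))$. By (12), $\Pi\in\mathcal F(x)$, so $\rho(x)\in\mathcal U(x)$.

The saturation is the projection onto a ball containing $\mathcal U(x)$. Thus $|v-\rho_0|$ and $R$ are both at most $\operatorname{dist}(\rho_0,\mathcal U(x))$. Moreover, $|\rho-v|\le|\Pi-v|\le4R$. Adding the bounds proves the property.

*2) Property 2).* Let $\ell=|x-x'|$. Lemma 1 and Theorem 1 give
$$|v-v'|\le(L_0+2k/3)\ell,\qquad|R-R'|\le|v-v'|+6k\ell.$$
Substituting in (13), and adding $2k\ell/3$ for the last saturation, gives $|\rho(x)-\rho(x')|\le\sqrt N(5L_0+59k)\ell$.

*3) Property 3).* A trajectory starting in $\mathcal S^+$ satisfies $\dot h_j\ge-kh_j$ and so remains in $\mathcal S^+$. If $\sigma(x(0))>0$, then Lemma 1 and continuous dependence on the initial state keep the trajectory in the closed set $\mathcal S$. If $\sigma(x(0))=0$, the initial state is an equilibrium. ∎

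## V. Constructive Safety Control of Integrator Chains

### A. Recursive Design

For $m\ge2$, consider the plant
$$\dot x_i=x_{i+1}\quad(i<m),\qquad\dot x_m=u,\qquad x_i\in\mathbb R^n.$$
The feedback-linearized vehicle in [1] has $m=4$. We use the recursive structure of [1] with linear inner loops:
$$x_2^*=\rho_1(x_1),\qquad x_{i+1}^*=-K_i(x_i-x_i^*)\quad(2\le i\le m),\qquad u=x_{m+1}^*.\tag{16}$$
The outer law is required to be Lipschitz on $\mathcal S$ and to satisfy, for some $\nu\in(0,1]$,
$$|\rho_1|\le k\sigma,\qquad g_j^T\rho_1+kh_j\ge\nu k\sigma^2\quad\text{on }\mathcal S,\text{ for all }j.\tag{17}$$
Under Assumptions 1 and 2, such a law is
$$\rho_1(x)=(1-\mu)\rho(x)+\mu\,\Pi\big(x,0,k\sigma(x)/4\big),\qquad0<\mu\le1.\tag{18}$$
By Lemmas 1 and 2 and Theorem 2, it satisfies (17) with $\nu=\mu/48$ and is $\sqrt N(5L_0+60k)$-Lipschitz.

**Theorem 3.** Under Assumption 1, let $\rho_1$ be Lipschitz on $\mathcal S$ and satisfy (17). Choose
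$$K_i=\frac{i\,\omega}{m-i+1},\qquad\omega\ge\frac{m^6k}{4\nu}.\tag{19}$$
Then every closed-loop trajectory with $x_1(0)\in\mathcal S$ and $x_2(0)=\dots=x_m(0)=0$ satisfies $x_1(t)\in\mathcal S$ for all $t\ge0$.

The bound (19) is conservative, but it involves neither the obstacles nor the Lipschitz constant of $\rho_1$.

### B. Proof of Theorem 3

*1) Change of coordinates.* Put
$$\theta=mk/\omega\le4\nu/m^5,\qquad\eta=\theta m^2/4\le1/8.$$
Since $K_i\cdots K_m=\binom m{i-1}\omega^{m-i+1}$, the closed loop reads
$$\Big(1+\frac1\omega\frac d{dt}\Big)^mx_1=x_1+\frac m\omega\rho_1(x_1).$$
Let $z_i=(1+\omega^{-1}d/dt)^ix_1$ and $e_i=z_{i+1}-z_i$. Then $z_0,\dots,z_{m-1}$ are linear state coordinates, and
$$\dot z_i=\omega e_i\quad(0\le i<m),\qquad z_m=z_0+\theta\rho_1(z_0)/k.$$
Define
$$\bar z=\frac1m\sum_{i<m}z_i,\qquad E^2=\sum_{i<m}|z_i-\bar z|^2,$$
$$q_{0j}=h_j(z_0),\qquad q_{ij}=h_j(z_i)-\frac i2|e_{i-1}|^2\quad(1\le i\le m).$$
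Write $\sigma=\sigma(z_0)$. We prove forward invariance of the open set
$$\Omega=\{q_{ij}>0\text{ for all }i<m\text{ and all }j,\quad E<\eta\sigma\}.$$
It contains every rest state with $x_1\in\mathcal S^+$. Suppose that a trajectory first leaves $\Omega$ at time $t^*$. On $[0,t^*]$ we have $z_0\in\mathcal S$ and $E\le\eta\sigma$.

*2) The barrier chain.* By (6),
$$\tfrac d{dt}h_j(z_i)\ge\omega\big(h_j(z_{i+1})-h_j(z_i)-\tfrac12|e_i|^2\big).$$
For $1\le i<m$ we also have
$$\tfrac d{dt}|e_{i-1}|^2=2\omega e_{i-1}^T(e_i-e_{i-1})\le\omega(|e_i|^2-|e_{i-1}|^2).$$
Together these give
$$\dot q_{ij}\ge\omega(q_{i+1,j}-q_{ij}),\qquad0\le i<m.\tag{20}$$

At the end of the chain, (6) and (17) imply
$$h_j(z_m)\ge(1-\theta)h_j(z_0)+\theta\nu\sigma^2-\tfrac12\theta^2\sigma^2.$$
In addition,
$$|e_{m-1}|\le\sqrt2E+\theta\sigma\le\tfrac{1+\sqrt2}4m^2\theta\sigma.$$
It follows that $q_{mj}\ge\theta\sigma^2(\nu-\theta m^5/4)\ge0$ on $[0,t^*]$. Then (20) gives $\dot q_{ij}\ge-\omega q_{ij}$, so $q_{ij}(t^*)>0$ for all $i<m$. In particular, $\sigma>0$ at $t^*$, and the exit can occur only through $E=\eta\sigma$.

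*3) The tracking error.* With indices taken modulo $m$, the discrete Wirtinger inequality states that
$$\sum_i|z_{i+1}-z_i|^2\ge4\sin^2(\pi/m)E^2\ge16E^2/m^2.$$
Apart from the forcing term $\omega\theta\rho_1/k$ in $\dot z_{m-1}$, the dynamics are cyclic. The cyclic part contributes $-\omega/2$ times the sum above to $E\dot E$. Therefore
$$E\dot E\le-8\omega E^2/m^2+\omega\theta\sigma E.$$
At $E=\eta\sigma$ this gives $\dot E\le-\omega\theta\sigma$. By Lemma 1, the rate of change of $\eta\sigma$ is in absolute value at most
$$2\eta|\dot z_0|\le2\sqrt2\,\omega\eta^2\sigma<\omega\theta\sigma.$$
So $E-\eta\sigma$ is strictly decreasing just before $t^*$ and cannot reach zero from below. This contradiction proves that $\Omega$ is invariant.

Rest states with $\sigma>0$ are limits of rest states in $\Omega$, by Lemma 1. Those with $\sigma=0$ are equilibria. Continuous dependence completes the proof. ∎

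## VI. Case Study: Passing Through a Narrow Space

### A. The Scenario and the Passage Times

We take Example 1 of [1]. Two discs of radius $D=1-\epsilon$, with $0<\epsilon\le1/2$, are centered at $o_{1,2}=[0;\pm1]$. The data are
$$h_j=\tfrac12(|x-o_j|^2-D^2),\qquad k=1,\qquad\rho_0\equiv[1;0].$$
Put $a=\sqrt{1-D^2}$, so that $a\sim\sqrt{2\epsilon}$ as $\epsilon\to0$. Let $T$ be the time needed to travel from $[-1;0]$ to the throat $\{0\}\times[-\epsilon,\epsilon]$.

Write the constraints in normalized form as $A(x)u\le b(x)$, with rows $-g_j^T/|g_j|$ and entries $b_j=h_j/|g_j|$.

**Theorem 4.** In this scenario, the following hold.

1. The controllers (11) and (15) both give
$$T=\frac3{\sqrt2}\operatorname{arsinh}\frac{\sqrt2}a=\frac3{2\sqrt2}\ln\frac1\epsilon+O(1).$$
2. Every $L$-Lipschitz feedback on $\mathcal S$ that keeps $\mathcal S$ forward invariant gives
$$T\ge\frac1L\ln\frac{\sqrt2-1}\epsilon.$$
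3. Let $u=\phi(A(x),b(x))$, where $A\phi(A,b)\le b$ and $|\phi(A,b)-\phi(A,0)|\le L_b\max_jb_j$ for all $b\ge0$ and all $A$ with unit rows. Then every trajectory in $\mathcal S$ has
$$T\ge\frac D{L_ba}\Big(\arctan\frac1a-\arctan\frac\epsilon a\Big)\sim\frac\pi{2L_b\sqrt{2\epsilon}}.\tag{21}$$
4. For every $m\ge2$, the cascade (16), (18), (19) with $\mu=1/8$ and $\nu=\mu/48$, started at rest, remains safe and gives $T\le11\operatorname{arsinh}(\sqrt2/a)$.

Property 3) applies to the reshapings in [1], [6] with any fixed positive basis and the zero selection, which their explicit constructions use on $\mathcal S$. Their reshaped right-hand sides are Lipschitz in $b$, uniformly in $A$, and their QP solutions are Lipschitz in those right-hand sides [6, Theorem 2]. The property also applies, with $L_b=1$, to the inscribed ball of [7] centered at zero.

For a numerical comparison, take $D=0.99$. Integrating the axial speed displayed in Example 2 of [1] gives $T\approx64$, while Property 1) gives $T\approx6.4$.

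**Remark 3.** The controllers (11) and (15) escape (21) because they are Lipschitz in the state but not uniformly Lipschitz in $b$. A known input direction is essential for this gain. If the robustness term $c|u|$ of [1], with $c>0$, is added to the constraints, then their weighted sum gives $|u|\le(|x|^2+a^2)/(2cD)$ whenever $x^Tu\le0$. The proof of (21) then applies to every feasible controller, with $L_b=1/(2c)$.

Logarithmic travel times remain available in every configuration of a fixed number of balls.

**Proposition 2.** Let $h_j=\frac12(|x-o_j|^2-r_j^2)$ in $\mathbb R^n$, with overlaps allowed. Suppose that all $h_j\ge\epsilon>0$ on a segment of length $\ell$ starting at $x_0$. Then the segment can be traversed with $\dot x\in\mathcal U(x)$ in time at most
$$\frac1k\Big(6\cdot2^{n_c}\operatorname{arsinh}\frac\ell{\sqrt{2\epsilon}}+\sum_j\ln\frac{h_j(x_0)}\epsilon\Big).$$

The proof is in Appendix D.

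### B. Proof of Theorem 4

*1) Property 1).* At $x=[s;0]$ we have $\sigma^2=a^2+2s^2$. Whenever $\sigma\le3$, the saturated input is $v=[\sigma/3;0]$. Both constraints take the same value at $v$, and by Proposition 1 at most one is violated. Thus $v$ is feasible and both controllers return it. Integrating $\dot s=\sqrt{a^2+2s^2}/3$ from $s=-1$ to $s=0$ gives the formula.

*2) Property 2).* The ball of radius $\sqrt2-1$ about $[-1;0]$ lies in $\mathcal S$. The time-$T$ flow of an $L$-Lipschitz extension has an $e^{LT}$-Lipschitz inverse. Hence the image of this ball contains the ball of radius $(\sqrt2-1)e^{-LT}$ about $x(T)$. The image lies in $\mathcal S$, and a ball in $\mathcal S$ centered on the throat has radius at most $\epsilon$.

*3) Property 3).* Since $g_1+g_2=2x$, feasibility for $b=0$ implies $x^T\phi(A(x),0)\ge0$. On $\mathcal S$,
$$\max_jb_j\le(h_1+h_2)/D=(|x|^2+a^2)/D.$$
Consequently $\frac d{dt}|x|\ge-L_b(|x|^2+a^2)/D$. To reach the throat, $|x|$ must fall from $1$ to at most $\epsilon$. Integration gives (21).

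*4) Property 4).* Safety follows from Theorem 3. By symmetry the motion stays on the axis. Write $z_0=[s;0]$, $\bar z=[\bar s;0]$ and $\bar\sigma=\sqrt{a^2+2\bar s^2}$. Invariance of $\Omega$ gives $|s-\bar s|\le\sigma/8$, and therefore
$$\tfrac56\bar\sigma\le\sigma\le\tfrac54\bar\sigma.$$
While $|\bar s|\le1$, we thus have $\sigma<3$. Summing the equations for the $z_i$ gives $\dot{\bar z}=\rho_1(z_0)$, so
$$\dot{\bar s}\ge\tfrac78\cdot\tfrac\sigma3-\tfrac\sigma8=\tfrac\sigma6\ge\tfrac5{36}\bar\sigma.$$
Hence $\bar s$ moves from $-1$ to $1$ within time $\frac{36\sqrt2}5\operatorname{arsinh}(\sqrt2/a)$. At that moment $s\ge1-\sigma/8>0$, so the throat has been crossed. ∎

## VII. Conclusion

For a velocity-controlled plant with Lipschitz barrier gradients, the inputs that a uniformly Lipschitz local reshaping must discard are determined, up to a constant factor, by the speed limit (3). A QP-based Lipschitz controller retains all the others. It has the optimal order of passage time between two discs, and it extends with exact safety to integrator chains starting at rest.

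The results do not cover the uncertain cascades of [1]. We have not determined whether the factor $\sqrt N$ in Theorem 2 can be reduced. Controllers with more information, such as the knowledge that a wall is flat, are not subject to the necessity part of Theorem 1.

## Appendix A. Proof of Lemma 1

Write $d=d(x)$ and $\sigma=\sigma(x)$. Since $h_\lambda\ge0$, we have $|d|\le\sigma$. The optimality condition on the simplex reads
$$h_j+g_j^Td\ge h_\lambda+|d|^2=(\sigma^2+|d|^2)/2,\tag{22}$$
with equality when $\lambda_j>0$. This proves 1).

Let $x'\in\mathcal S$ and $\ell=|x-x'|$. Using the same $\lambda$ at $x'$, together with (6),
$$\sigma(x')^2\le2h_\lambda(x)+2|d|\ell+\ell^2+(|d|+\ell)^2\le(\sigma+2\ell)^2.$$
Symmetry gives 2).

Finally, for $0<\tau<1$, inequalities (6) and (22) yield
$$h_j(x+\tau d)\ge(1-\tau)h_j(x)+\tau(1-\tau)\sigma^2/2.$$
The right-hand side is positive when $\sigma>0$, which proves 3). ∎

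## Appendix B. Proof of Lemma 2

Dividing $u,\zeta,v,R$ by $k$ reduces the claims to $k=1$. Let $\mathcal E$ be the feasible set of (10). The solution is $y=(\Pi,\zeta)=P_{\mathcal E}\bar y$, where $\bar y=(v,-4R\mathbf 1)$.

*Proof of (12).* If $\sigma=0$, then $y=\bar y=0$. Otherwise, set
$$\tau=2R/\sigma\le2/3,\qquad\hat u=(1-\tau)P_{\mathcal F(x)}v+\tau d(x).$$
Lemma 1 gives $h_j+g_j^T\hat u\ge R\sigma$, so $(\hat u,-4R\mathbf 1)\in\mathcal E$. Moreover, $|\hat u-v|\le R+4\tau\sigma/3=11R/3$.

Hence $|y-\bar y|\le11R/3$. In particular $\zeta_i\le-R/3$, and (12) follows from the constraints of (10). Increasing $\zeta_i$ preserves feasibility, so $\zeta_i\ge-4R$ as well. We record the bounds
$$|\Pi|\le5\sigma/3,\qquad|\zeta_i|\le4\sigma/3,\qquad|y-\bar y|\le4\sigma/3.\tag{23}$$

*Proof of (13).* Let $\ell=|x-x'|$ and assume $\sigma\le\sigma'$. If $\sigma'\le2\ell$, then (23) gives $|\Pi-\Pi'|\le20\ell/3$. Suppose that $\sigma'>2\ell$, so that $\sigma>0$.

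The expression (5) is linear in the function $h_j$ and vanishes when $h_j$ is affine. It is therefore the same for all $j\in I_i$, and we denote it by $\Delta_{(i)}$. Define the affine bijection
$$\Psi(u,\zeta)=\Big(u+x-x',\ \Big(\frac{\sigma\zeta_i-4\Delta_{(i)}(u)}{\sigma'}\Big)_{i=1}^N\Big).$$
Each constraint of (10) has the same value at $(x',\Psi(u,\zeta))$ as at $(x,u,\zeta)$. Thus $\Psi(\mathcal E)=\mathcal E'$.

Let $G$ have one row $(g_j(x')-g_j(x))^T$ for each class, so that $|G|\le\sqrt N\ell$. The linear part $B$ of $\Psi$ has inverse
$$B^{-1}(u,\zeta)=\big(u,(\sigma'\zeta+4Gu)/\sigma\big).$$
Using $\sigma'-\sigma\le2\ell$, (7) and (23), we obtain
$$|B^{-1}-I|\le\frac{6\sqrt N\ell}\sigma,\qquad|\Psi y-y|\le\ell+\sqrt N\ell\Big(\frac83+\frac{20}3+1\Big)\le\frac{34}3\sqrt N\ell.\tag{24}$$

Put $\xi=y'-\Psi y$. Testing the two projection inequalities at $\Psi^{-1}y'\in\mathcal E$ and $\Psi y\in\mathcal E'$ gives
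$$(\bar y-y)^TB^{-1}\xi\le0,\qquad(y'-\bar y')^T\xi\le0.$$
Their sum is
$$|\xi|^2+(\Psi y-y+\bar y-\bar y')^T\xi+(\bar y-y)^T(B^{-1}-I)\xi\le0.$$
Since $|y'-y|\le|\xi|+|\Psi y-y|$, it follows that
$$|y'-y|\le|\bar y-\bar y'|+2|\Psi y-y|+|B^{-1}-I|\,|\bar y-y|.$$
The first term is at most $|v-v'|+4\sqrt N|R-R'|$. By (23) and (24), the other two sum to at most $(68/3+8)\sqrt N\ell\le31\sqrt N\ell$. ∎

## Appendix C. Proof of Proposition 1

Again take $k=1$. Let $\bar h$ be the function in (14) and $\bar g$ its gradient. Applying (6) at $x-\bar g(x)$ gives Glaeser's inequality $|\bar g|^2\le2\bar h$. By (3), $\sigma^2\le4\bar h$. Therefore
$$\bar h+\bar g^Tu\ge\big(1-\tfrac{2\sqrt2}3\big)\bar h\ge0\qquad\text{whenever }|u|\le\sigma/3.\tag{25}$$
So $v$ cannot violate two constraints.

Suppose that $v$ violates the $j$-th constraint. Its projection onto that half-space has norm at most $|v|$ and makes that constraint an equality. By (25), the projection satisfies all the other constraints. This proves (15) and $\tilde\rho(x)\in\mathcal U(x)$.

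For the Lipschitz bound, let $c_j(x,v)$ be the $j$-th correction in (15), taken to be zero when $g_j(x)=0$. It is nonexpansive in $v$ and has norm at most $|v|$. Suppose that it is nonzero at the saturated input $v$, and write $g=g_j(x)$. Then $h_j<|g|\sigma/3$, so
$$\sigma^2\le2h_j+|g|^2<\tfrac23|g|\sigma+|g|^2.$$
This forces $\sigma\le3|g|/2$, and hence $|v|\le|g|/2$.

Let $x'\in\mathcal S$, $\ell=|x-x'|$ and $g'=g_j(x')$. If $\ell\ge|g|/2$, then $|c_j(x,v)-c_j(x',v)|\le2|v|\le2\ell$.

Otherwise $|g'|\ge|g|/2$. The numerators $p,p'$ in (15), both evaluated at $v$, satisfy
$$p\le|g|^2/2,\qquad|p-p'|\le\ell|v|+|g|\ell+\ell^2/2\le\tfrac74|g|\ell.$$
Using the identity $\big|g/|g|^2-g'/|g'|^2\big|=|g-g'|/(|g||g'|)$, we get
$$|c_j(x,v)-c_j(x',v)|\le\frac{p\ell}{|g||g'|}+\frac{|p-p'|}{|g'|}\le\tfrac92\ell.$$

By symmetry, $|c_j(x,v)-c_j(x',v')|\le|v-v'|+5\ell$ whenever either term is nonzero. At most two indices have this property, so
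$$|\tilde\rho(x)-\tilde\rho(x')|\le3|v-v'|+10\ell\le(3L_0+12)\ell.$$
Forward invariance follows as in Theorem 2. ∎

## Appendix D. Proof of Proposition 2

For a nonempty index set $I$, the affine hull of $\{o_j:j\in I\}$ contains at most one point at which the functions $h_j$, $j\in I$, all agree. Indeed, the difference of two such points lies in the span of the vectors $o_j-o_l$ and is orthogonal to all of them. Let $Z$ be the set of all these points. It has fewer than $2^{n_c}$ elements.

Fix $x$ on the segment, take $\lambda$ and $d$ from Lemma 1, and let $I$ be the support of $\lambda$. By the equality case of (22), the functions $h_j$, $j\in I$, agree at $x+d$. They also agree at the orthogonal projection $q$ of $x+d$ onto the affine hull of their centers. Hence $q\in Z$.

The point $x-d=\sum_j\lambda_jo_j$ lies in that affine hull. So $x+d-q$ is orthogonal to $x-d-q$, which means that $|x-q|=|d|$. Consequently,
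$$\sigma(x)^2\ge2\epsilon+\operatorname{dist}(x,Z)^2.$$

Let $e$ be the unit direction of the segment, and move along it with speed
$$k\Big(\frac3\sigma+\sum_j\frac{[-g_j^Te]_+}{h_j}\Big)^{-1}.$$
This velocity belongs to $\mathcal U(x)$. To bound the travel time, use
$$\frac1\sigma\le\sum_{q\in Z}\big(2\epsilon+|x-q|^2\big)^{-1/2}.$$
Each summand integrates along the segment to at most $2\operatorname{arsinh}(\ell/\sqrt{2\epsilon})$. Since $h_j$ is convex along the segment, $[-g_j^Te]_+/h_j$ integrates to at most $\ln(h_j(x_0)/\epsilon)$. Adding these bounds proves the claim. ∎

## References

[1] S. Wu, T. Liu, and Z.-P. Jiang, "Constructive safety control," arXiv:2406.01058, June 2024. Revised as "Constructive safety-critical control of nonlinear cascaded systems with multiple constraints and perturbations." Example numbers refer to the version with the original title.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

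[3] W. W. Hager, "Lipschitz continuity for constrained processes," *SIAM J. Control Optim.*, vol. 17, 1979.

[4] P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," *Eur. J. Control*, vol. 81, 2025.

[5] S. Wu, T. Liu, M. Egerstedt, and Z.-P. Jiang, "Quadratic programming for continuous control of safety-critical multiagent systems under uncertainty," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] S. Wu, T. Liu, Y. Hong, Z.-P. Jiang, and T. Chai, "Feasible-set reshaping for constraint qualification in optimization-based control," arXiv:2512.12600, 2025.

[7] D. R. Agrawal, H. Lee, and D. Panagou, "Reformulations of quadratic programs for Lipschitz continuity," arXiv:2508.18530, 2025.

[8] T. G. Molnar and A. D. Ames, "Composing control barrier functions for complex safety specifications," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[9] O. Pironneau and E. Polak, "On the rate of convergence of certain methods of centers," *Math. Program.*, vol. 2, 1972.

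[10] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. Control*, vol. 13, 1975.

[11] J. W. Daniel, "Stability of the solution of definite quadratic programs," *Math. Program.*, vol. 5, 1973.

[12] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, vol. 13, 1963.

[13] Q. Nguyen and K. Sreenath, "Exponential control barrier functions for enforcing high relative-degree safety-critical constraints," in *Proc. Amer. Control Conf.*, 2016.

[14] Ö. Arslan and D. E. Koditschek, "Smooth extensions of feedback motion planners via reference governors," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2017.
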